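\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm,dsfont}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\bU}{\bm{U}}
\newcommand{\uu}{\mathfrak{u}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem*{theorem*}{Theorem}

\begin{document}

\title{Unitarity estimation: optimal incoherent query complexity\\ and lower bounds for limited ancillas}
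\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many calls to a $d$-dimensional quantum channel are needed to estimate its unitarity to precision $\epsilon$. For incoherent access we show that the answer is $\Theta(\sqrt d/\epsilon+\epsilon^{-2})$, with or without adaptivity and ancillas. This closes the gap between the bounds $O(\sqrt d\,\epsilon^{-2})$ and $\Omega(\sqrt d+\epsilon^{-2})$ of Chen, Wang, Long and Ying (IEEE Trans.\ Inf.\ Theory 2023). For coherent access with an ancilla of dimension $k\le d$, we show that $O(\epsilon^{-2}+\min\{\sqrt d/\epsilon,\,d/(k\epsilon^2)\})$ calls suffice. We prove that this is optimal up to a constant when $k\ge\sqrt d/\epsilon^2$ or $\epsilon$ is constant, and up to a factor $O(\log^3 d)$ when $k\le\sqrt d$. In the remaining range our bounds differ by a factor $O(\epsilon^{-2/3})$. The coherent lower bounds allow the algorithm to feed outputs back into the channel and to keep its ancilla coherent throughout.
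\end{abstract}

\section{Introduction}

A quantum device that is meant to act unitarily can be checked for decoherence without learning which unitary it implements. The cost of this check depends on how much quantum information the experimenter can keep between uses of the device.

\medskip
\textbf{Problem statement}. Let $\cE$ be an unknown quantum channel on $\mathbb C^d$, and let $\mathfrak J(\cE)=(\cE\otimes\mathcal I)(\ketbra\Phi\Phi)$ be its Jamio{\l}kowski state, where $\ket\Phi$ is maximally entangled. The task is to estimate the \emph{unitarity}
\[
\uu(\cE)=\tr\big(\mathfrak J(\cE)^2\big)
\]
to additive precision $\epsilon$ with probability at least $2/3$. Throughout, $d\ge2$ and $0<\epsilon\le1/4$.

\medskip
\textbf{Coherent/incoherent access}. An algorithm holds a $d$-dimensional main system, on which $\cE$ acts, and an ancilla. Classical memory and randomness are free.
\begin{enumerate}
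\item \emph{Coherent access with a $k$-dimensional ancilla}. Between calls, the algorithm applies an arbitrary quantum instrument to the main system and the ancilla. The instrument may depend on all earlier outcomes. Neither system ever has to be reset.
\item \emph{Incoherent access}. Each experiment prepares a state, makes one call, and measures both systems. The ancilla may have any dimension, and the experiments may be chosen adaptively.
\end{enumerate}

Chen, Wang, Long and Ying~\cite{CWLY} proved that the coherent query complexity is $\Theta(\epsilon^{-2})$. Their algorithm has an $O(d)$-dimensional ancilla, whereas the SWAP test on Jamio{\l}kowski states~\cite{MdW} has one of dimension $\Theta(d^3)$. For incoherent access they obtained the bounds $O(\sqrt d\,\epsilon^{-2})$ and $\Omega(\sqrt d+\epsilon^{-2})$, strengthening~\cite{ACQ,CCHL}. They conjectured that $O(\sqrt d\,\epsilon^{-\alpha}+\epsilon^{-2})$ calls suffice for some $\alpha<2$. They also suggested comparing a random unitary with a slightly depolarized one as a route to a better lower bound, and noted that their technique does not handle this problem.

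More is known about estimating the purity of a \emph{state}. Anshu, Landau and Liu~\cite{ALL} gave a single-copy estimator with $O(\sqrt d/\epsilon+\epsilon^{-2})$ samples. Protocols with a $k$-dimensional memory that is reset after every two copies were studied in~\cite{CGY,GHYZ}. For these protocols, Li, Liu, Tian, Qin and Lui~\cite{LLTQL} showed that the bound $O(\epsilon^{-2}+\min\{\sqrt d/\epsilon,d/(k\epsilon^2)\})$ of Gong, Haferkamp, Ye and Zhang~\cite{GHYZ} is optimal. For a memory that is never reset, Arunachalam and Schatzki~\cite{AS} proved a $(d/k)^{\Omega(1)}$ lower bound for purity testing.

These lower bounds do not transfer directly to channels. The channel that prepares a state $\rho$ has unitarity only $\tr(\rho^2)/d$. Moreover, a coherent algorithm can send a whole output back through the channel, so it carries $dk$ dimensions from one call to the next.

\subsection{Our results}

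\begin{theorem*}[Upper bounds, see Section~\ref{sec:upper}]
The unitarity of a channel on $\mathbb C^d$, not necessarily trace-preserving, can be estimated to precision $\epsilon$ at the following costs.
\begin{itemize}
\item \textbf{Coherent access}. With an ancilla of dimension $1\le k\le d$, it suffices to make $O\big(\epsilon^{-2}+\min\{\sqrt d/\epsilon,\ d/(k\epsilon^2)\}\big)$ calls.
\item \textbf{Incoherent access}. It suffices to make $O(\sqrt d/\epsilon+\epsilon^{-2})$ non-adaptive calls, with no ancilla.
\end{itemize}
\end{theorem*}

The second item confirms the conjecture of~\cite{CWLY} with $\alpha=1$. Both items follow quickly from known estimators, and our main contribution is the lower bounds.

\begin{theorem*}[Lower bounds, see Section~\ref{sec:lower}]
Consider an algorithm that estimates the unitarity of every trace-preserving channel on $\mathbb C^d$ to precision $\epsilon$ with $T$ calls.
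\begin{itemize}
\item \textbf{Coherent access}. If the ancilla has dimension $1\le k\le d$, then
\[
T=\Omega\Big(\epsilon^{-2}+\min\Big\{\sqrt d,\ \frac d{k\epsilon^2}\Big\}\Big).
\]
If $k\le\sqrt d$, then also $T=\Omega\big(\sqrt d/(\epsilon\log^3d)\big)$.
\item \textbf{Incoherent access}. $T=\Omega(\sqrt d/\epsilon+\epsilon^{-2})$, including for adaptive algorithms with arbitrarily large ancillas.
\end{itemize}
\end{theorem*}

Table~\ref{tab:results} lists the cases in which the two theorems meet.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\hline
Access & Range & Lower bound in~\cite{CWLY} & This paper\\
\hline
Incoherent & any ancilla & $\Omega(\sqrt d+\epsilon^{-2})$ & $\Theta(\sqrt d/\epsilon+\epsilon^{-2})$\\
Coherent & $k\le\sqrt d$ & $\Omega(\epsilon^{-2})$ & $\widetilde\Theta(\sqrt d/\epsilon+\epsilon^{-2})$\\
Coherent & $\sqrt d/\epsilon^2\le k\le d$ & $\Omega(\epsilon^{-2})$ & $\Theta(d/(k\epsilon^2))$\\
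Coherent & $k\le d$, constant $\epsilon$ & $\Omega(1)$ & $\Theta(\min\{\sqrt d,d/k\})$\\
\hline
\end{tabular}
\caption{Query complexity of unitarity estimation. The tilde hides a factor $O(\log^3d)$.}
\label{tab:results}
\end{table}

\textbf{Applications}. For an $n$-qubit channel, coherent access with at most $n/2$ ancilla qubits saves at most a factor $O(n^3)$ over non-adaptive incoherent experiments, at every precision. If $d\epsilon^4\to\infty$, then every algorithm with $O(\epsilon^{-2})$ calls needs $k=\Omega(d)$, so the ancilla in~\cite{CWLY} has the optimal order of dimension. Finally, testing whether a channel is unitary or $\epsilon$-far from all unitaries in average gate infidelity takes $\Omega(\sqrt d/\epsilon)$ incoherent calls. This is Theorem~\ref{thm:inc} with $\delta=2\epsilon$.

\subsection{Overview of the techniques}

\textbf{Upper bound}. The algorithms of~\cite{CWLY} average an overlap of output states over random inputs. As a function of the input, this overlap has variance $O(1/d)$. One can therefore use few inputs and spend many calls on each. For small ancillas we use the partial SWAP test of~\cite{GHYZ}.

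\medskip
\textbf{Lower bound}. For incoherent access we analyze the problem suggested in~\cite{CWLY}. We use the integration-by-parts method of Li et al.~\cite{LLTQL}, moved from the sphere to the unitary group. There are now $d^2$ directions, so we add a bound in the style of Gill and Massar~\cite{GM} showing that one call has total Fisher information $O(d)$.

For coherent access we compare with the completely depolarizing channel and bound the progress made by each call. We give two arguments. The first writes the averaged output of a Haar-random isometric channel as a depolarized part plus one exchange term for each earlier call. A monogamy inequality shows that a small ancilla cannot benefit from many of these terms at once. Partial transposition plays a central role, as it does in~\cite{Har,AB}.

The second argument uses a noisy mixture of $r\approx1/\epsilon$ random unitaries. A two-replica entropy inequality shows that the classical record gains only $\widetilde O(1/r)$ information about them per call. A transportation inequality then lets us replace them by fresh unitaries in the last few calls, at a small cost.

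\medskip
\textbf{Discussion}. We do not determine the coherent complexity when $\sqrt d<k<\sqrt d/\epsilon^2$ and $\epsilon\to0$. In this range Eq.~\eqref{eq:three} is within a factor $O(\epsilon^{-2/3})$ of the upper bound. We expect the upper bound to be tight there, and we expect the factor $\log^3d$ to be removable.

\section{Preliminaries}

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Entropy, relative entropy and mutual information are $S$, $D(\cdot\|\cdot)$ and $I(\cdot:\cdot)$, with natural logarithms.

\subsection{Quantum channels and distances}

For a unitary $U$ let $\cU(\rho)=U\rho U^\dag$, and let $\cD(\rho)=\tr(\rho)\id/d$. The Choi matrix $C_\cE=d\,\mathfrak J(\cE)$ acts on an output register $\sB$ and an input register $\sA$. We have $\uu(\cD)=d^{-2}$. A trace-preserving channel with $r$ Kraus operators has unitarity at least $1/r$, because its Jamio{\l}kowski state has rank at most $r$.

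The Bures distance $\Delta(\rho,\sigma)$ is the least Euclidean distance between purifications of $\rho$ and $\sigma$. It is a metric and contracts under channels. Its square is jointly convex and at most $\|\rho-\sigma\|_1$. For distributions, $\Delta(P,Q)^2=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. By~\cite[Theorem~2.32, Facts~2.25 and~2.29]{FO},
\begin{equation}\label{eq:FO}
D(\rho\|\sigma)\le2\big(2+\log\|\sigma^{-1}\|\big)\Delta(\rho,\sigma)^2.
\end{equation}

\subsection{Haar measure}

\textbf{Concentration}. Haar measure on $\mathbb U_d^{\,r}$, with squared distance $\sum_i\|U_i-U_i'\|_2^2$, satisfies a logarithmic Sobolev inequality with constant $O(1/d)$, uniformly in $r$~\cite{MM}. Hence $1$-Lipschitz functions have variance $O(1/d)$. By~\cite{OV}, it also follows that every probability measure $\nu$ on $\mathbb U_d^{\,r}$ has a coupling with Haar measure such that
\begin{equation}\label{eq:T2}
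\E\sum_{i=1}^r\|U_i-U_i'\|_2^2\le O(1/d)\cdot D(\nu\|\mathrm{Haar}).
\end{equation}

\textbf{Moments}. Let $V:\mathbb C^d\to\mathbb C^d\otimes\mathbb C^r$ be a Haar-random isometry, and let $\mathcal V(\rho)=\tr_{\mathbb C^r}(V\rho V^\dag)$. For $\pi\in\mathbb S_n$, the operator $\pi^{\sA}$ permutes the registers $\sA_1,\dots,\sA_n$, and $\pi^{\sA\sB}$ permutes the pairs $\sA_t\sB_t$. Let $J_t=\sum_{s<t}(s\;t)$ be the Jucys--Murphy elements. They satisfy $\prod_{t\le n}(z+J_t)=\sum_\pi z^{\mathrm{cyc}(\pi)}\pi$, where $\mathrm{cyc}$ counts cycles.

For $n\le dr$, the Weingarten formula~\cite{CS,ZJ} says that the $n$-th moment of the Choi matrix of $V$ is the sum of all permutations of its $n$ factors, multiplied by $\prod_{t}(dr+J_t^{\sA})^{-1}$. Tracing out the copies of $\mathbb C^r$ gives
\begin{equation}\label{eq:moment}
W_n:=\E\,C_{\mathcal V}^{\otimes n}=\Sigma_n\Omega_n,\qquad
\Sigma_n=\prod_{t=1}^n(r+J_t^{\sA\sB}),\qquad
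\Omega_n=\prod_{t=1}^n(dr+J_t^{\sA})^{-1}.
\end{equation}
Both factors are real matrices and represent central elements of the group algebra of $\mathbb S_n$. In particular they commute. Since $\Omega_n>0$ and $W_n\ge0$, we have $\Sigma_n\ge0$.

\section{Upper bounds}\label{sec:upper}

\subsection{Random inputs}

For a unitary $U$ and $j\in\{0,1\}$, put $\rho_j=\cE(U\ketbra jjU^\dag)$ and $f_j(U)=\tr(\rho_0\rho_j)$. By~\cite[Theorem~1]{CWLY}, for Haar-random $U$,
\[
\uu(\cE)=\E f_0(U)-(1-1/d)\,\E f_1(U).
\]
By Chebyshev's inequality, it suffices to find unbiased estimators of $\E f_0$ and $\E f_1$ whose variances are a small constant times $\epsilon^2$.

\begin{lemma}\label{lem:var}
$\Var f_j(U)=O(1/d)$.
\end{lemma}
\begin{proof}
Replacing $U$ by $U'$ changes each input state by at most $2\|U-U'\|_2$ in trace norm. The same bound holds for the outputs. Thus $f_j$ is $4$-Lipschitz.
\end{proof}

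\subsection{Coherent access}

\begin{theorem}[Upper bound, coherent access]\label{thm:upco}
With an ancilla of dimension $k\le d$, $O(d/(k\epsilon^2))$ calls suffice to estimate $\uu(\cE)$ to precision $\epsilon$.
\end{theorem}
\begin{proof}
We use a partial SWAP test~\cite{GHYZ}. Embed $\mathbb C^d$ in $\mathbb C^{\lceil d/k\rceil}\otimes\mathbb C^k$, which has dimension $N\le2d$. Draw Haar unitaries $U\in\mathbb U_d$ and $V\in\mathbb U_N$. Prepare $\rho_0$, apply $V$, measure the first factor, and store the second factor in the ancilla. Then prepare $\rho_j$, apply $V$, and measure its first factor.

If the two outcomes agree, measure the swap operator on the two $k$-dimensional factors, and call the result $w\in\{\pm1\}$. If they differ or a call fails, set $w=0$. Let $s\in\{0,1\}$ indicate that neither call failed.

The observable defining $w$ has trace $N$, and its product with the full swap $F$ has trace $Nk$. Its average over $V$ is therefore $\alpha\id+\beta F$, where
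\[
\alpha=\frac{N-k}{N^2-1},\qquad\beta=\frac{Nk-1}{N^2-1}\ge\max\Big\{\alpha,\frac k{2N}\Big\}.
\]
The observable for $w^2$ is the one for $w$ multiplied by $F$. Hence
\[
\E[w\,|\,U]=\alpha\tr(\rho_0)\tr(\rho_j)+\beta f_j(U),\qquad \E w^2\le\alpha+\beta.
\]
So $(w-\alpha s)/\beta$ has mean $\E f_j$ and variance $O(1/\beta)=O(d/k)$. Average $O(d/(k\epsilon^2))$ independent repetitions.
\end{proof}

\subsection{Incoherent access}

\begin{theorem}[Upper bound, incoherent access]\label{thm:upinc}
With no ancilla, $O(\sqrt d/\epsilon+\epsilon^{-2})$ non-adaptive incoherent calls suffice to estimate $\uu(\cE)$ to precision $\epsilon$.
\end{theorem}
\begin{proof}
We use the inner product estimator of~\cite{ALL}, as extended to subnormalized states in~\cite[Proposition~2]{CWLY}. It measures $O(m)$ copies of two states individually and non-adaptively, without an ancilla. Its estimate of their overlap is unbiased and has variance $O(1/d+d/m^2+1/m)$.

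Apply it to $\rho_0,\rho_j$ for each of $M$ independent choices of $U$, and average. By Lemma~\ref{lem:var} and the law of total variance, the variance of the result is
\[
O\Big(\frac1M\Big(\frac1d+\frac d{m^2}+\frac1m\Big)\Big).
\]
If $\epsilon\ge d^{-1/2}$, take $m=\lceil\sqrt d/\epsilon\rceil$ and a large constant $M$. Otherwise take $m=d$ and $M=\Theta(1/(d\epsilon^2))$.
\end{proof}

The last algorithm is also available with coherent access, for every $k$. Theorems~\ref{thm:upco} and~\ref{thm:upinc} therefore give the upper bounds in the introduction.

\section{Lower bounds}\label{sec:lower}

\subsection{Prerequisites}

Each problem below has two equally likely cases. The channel is drawn once and used in all calls. To solve the problem is to identify the case with probability at least $2/3$, which requires total variation distance at least $1/3$ between the two distributions of the classical record.

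As in the tree representation of~\cite{CCHL,CWLY}, outcome sets are finite. We may fix the algorithm's random seed. By adding information to the record, we may also assume that prepared states are pure, that each outcome of an instrument has one Kraus operator, and that destructive measurements have rank one.

Consider a coherent algorithm with ancilla $\sM$ and initial state $\ket\phi$. Let $x$ be its record just before call $n+1$, and let $K_1,\dots,K_n$ be the corresponding Kraus operators. Define
\[
\ket{\psi_x}=\sum_{\bm a,\bm b}\ket{b_1a_1\cdots b_na_n}\otimes K_n(\ketbra{b_n}{a_n}\otimes\id)\cdots K_1(\ketbra{b_1}{a_1}\otimes\id)\ket\phi.
\]
This is a vector on $\sB_1\sA_1\cdots\sB_n\sA_n\otimes\sA_{n+1}\sM$, and it does not depend on the channel. Let $\Gamma$ denote transposition of an output register. Expanding $\cE$ in Kraus operators shows that the subnormalized state on $\sM\sB_{n+1}$ just after call $n+1$, with record $x$, is
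\begin{equation}\label{eq:link}
\Big(\tr_{\sA_{\le n+1}\sB_{\le n}}\big[(C_\cE^*)^{\otimes(n+1)}(\ketbra{\psi_x}{\psi_x}\otimes\id_{\sB_{n+1}})\big]\Big)^\Gamma,
\end{equation}
where $*$ is entrywise conjugation.

\subsection{Unitary vs slightly depolarized channel}

Let $\cE_{\theta,U}=\theta\,\cU+(1-\theta)\cD$.

\begin{problem}\label{pro:inc}
For $0<\delta\le1$ and Haar-random $U$, distinguish $\cE_{1,U}$ from $\cE_{1-\delta,U}$.
\end{problem}

\begin{theorem}[Lower bound for Problem~\ref{pro:inc}, incoherent access]\label{thm:inc}
An incoherent algorithm that solves Problem~\ref{pro:inc} makes $T\ge\sqrt d/(3\sqrt2\,\delta)$ calls.
\end{theorem}
\begin{proof}
Fix $0<\theta<1$. Let $\{H_a\}$ be an orthonormal basis of the Hermitian $d\times d$ matrices, and put $\partial_af(U)=\frac{\mathrm d}{\mathrm ds}f(e^{isH_a}U)|_{s=0}$.

\smallskip
\noindent\textbf{One experiment}. For an input $\ket\phi$ and a POVM $\{\ketbra{\chi_y}{\chi_y}\}_y$, define matrices $A_y$ by requiring $\bra{\chi_y}(E\otimes\id)\ket\phi=\tr(A_y^\dag E)$ for all $E$. Then
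\begin{equation}\label{eq:complete}
\sum_y|\tr(A_y^\dag E)|^2=\|(E\otimes\id)\ket\phi\|^2,\qquad\sum_y\|A_y\|_2^2=d.
\end{equation}
The second identity is the sum of the first over the matrix units $E$. Discard outcomes with $A_y=0$. The probability of outcome $y$ is
\[
q(y)=\theta|\tr(A_y^\dag U)|^2+(1-\theta)\|A_y\|_2^2/d>0.
\]
The score vector $g=(\partial_a\log q)_a$ has mean zero under $q$. For a real vector $v$, put $H=\sum_av_aH_a$. Differentiating $q$ gives $q(y)\langle v,g(y)\rangle^2\le4\theta|\tr(A_y^\dag HU)|^2$. The two identities in Eq.~\eqref{eq:complete} now yield, respectively,
\begin{equation}\label{eq:fisher}
\E_q\langle v,g\rangle^2\le4\theta\|v\|^2,\qquad\E_q\|g\|^2\le4\theta d.
\end{equation}
Since $\sum_aH_aXH_a=\tr(X)\id$, we also have $\sum_a\partial_a^2\,\cU=-2d(\cU-\cD)$. Thus $\sum_a\partial_a^2q=-2d\theta\,\partial_\theta q$.

\smallskip
\noindent\textbf{The whole tree}. A leaf $\ell$ determines all experiments on its path, so its probability is a product $p(\ell)=\prod_{t=1}^Tq_t$ of such factors. By the product rule,
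\[
\sum_a\partial_a^2p=-2d\theta\,\partial_\theta p+2pZ,\qquad Z=\sum_{t=1}^T\Big\langle\sum_{s<t}g_s,\,g_t\Big\rangle.
\]
The left side has Haar average zero. Hence $\bar p_\theta=\E_Up$ satisfies $\partial_\theta\bar p_\theta=\E_U[pZ]/(d\theta)$.

For fixed $U$, both $\sum_tg_t$ and $Z$ are sums of martingale differences under $p$. By Eq.~\eqref{eq:fisher},
\[
\E_pZ^2\le\sum_t4\theta\cdot4\theta d(t-1)\le8\theta^2dT^2.
\]
So $\|\partial_\theta\bar p_\theta\|_1\le\sqrt8\,T/\sqrt d$. Integrating over $[1-\delta,1]$ bounds the total variation distance by $\sqrt2\,\delta T/\sqrt d$.
\end{proof}

\subsection{Depolarizing vs random isometric channel}

\begin{problem}\label{pro:iso}
For an integer $r\ge1$, distinguish $\cD$ from the random channel $\mathcal V$ in Eq.~\eqref{eq:moment}.
\end{problem}

For $r=1$ this is the depolarizing vs unitary channel problem of~\cite{ACQ,CCHL,CWLY}.

\begin{theorem}[Lower bound for Problem~\ref{pro:iso}, coherent access]\label{thm:iso}
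A coherent algorithm with a $k$-dimensional ancilla that solves Problem~\ref{pro:iso} makes
\[
T=\Omega\Big(\min\Big\{\sqrt{dr},\ \Big(\frac{d^2r^2}k\Big)^{1/3},\ \frac{dr^2}k\Big\}\Big)
\]
calls.
\end{theorem}

We use two lemmas. The first describes the averaged output of a call exactly.

\begin{lemma}\label{lem:output}
Let $n<dr$, and let $\rho_x$ be the state in Eq.~\eqref{eq:link} averaged over $\cE=\mathcal V$. There are vectors $\varphi_x$ with $\sum_x\|\varphi_x\|^2\le1/(dr-n)$ such that, for every operator $G$ on $\sM\sB$,
\begin{equation}\label{eq:output}
\tr(\rho_xG)=\bra{\varphi_x}\Big(r\tr_\sB G+\sum_{s=1}^nG^\Gamma_{\sM\sB_s}\otimes F_s\Big)\ket{\varphi_x},
\end{equation}
where $F_s$ swaps $\sA_s$ and $\sA_{n+1}$.
\end{lemma}
\begin{proof}
The operator $R=(dr+J_{n+1}^\sA)^{-1}$ commutes with $\Sigma_n$ and $\Omega_n$, and $J_{n+1}^{\sA\sB}$ commutes with $\Sigma_n$. Hence
\[
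W_{n+1}=\Omega_{n+1}^{1/2}\Sigma_{n+1}\Omega_{n+1}^{1/2}=(RW_n)^{1/2}\,(r+J_{n+1}^{\sA\sB})\,(RW_n)^{1/2}.
\]
The outer factors act trivially on $\sB_{n+1}$. Substituting in Eq.~\eqref{eq:link} gives Eq.~\eqref{eq:output} with $\varphi_x=(RW_n)^{1/2}\psi_x$. Taking $G=\id$ gives $\tr\rho_x\ge(dr-n)\|\varphi_x\|^2$, and $\sum_x\tr\rho_x=1$.
\end{proof}

The second lemma is the monogamy inequality. It is proved in Section~\ref{sec:mono}.

\begin{lemma}\label{lem:mono}
If $\dim\sM=k$ and $G$ is Hermitian, then
\[
\Big\|\sum_{s=1}^nG^\Gamma_{\sM\sB_s}\otimes F_s\Big\|\le2\|G\|_2+\big(2n+4\sqrt{nk}\big)\|G\|.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
We may assume $T\le dr/2$. Let $\rho$ and $\sigma$ be the averaged states of the algorithm, record included, under $\mathcal V$ and $\cD$. We follow the least quadratic loss
\[
\mathrm{Loss}(\rho,\sigma)=\min_{0\le Z\le\id}\ \big[\tr(\rho Z^2)+\tr(\sigma(\id-Z)^2)\big].
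\]
A unital completely positive map satisfies $\Psi(Z^2)\ge\Psi(Z)^2$ by Kadison's inequality. So the loss cannot decrease when one channel is applied to both states. For the same reason, $Z$ may be taken block diagonal in the record.

Initially the loss is $1/2$. If the algorithm succeeds, the final loss is at most $4/9$: take $Z=1/3$ when it answers $\mathcal V$, and $Z=2/3$ otherwise. We show that a call lowers the loss by at most $2\mu/(dr)$, where
\[
\mu=64k/r+4T+8\sqrt{Tk}.
\]

\noindent\textbf{One call}. Let $Z=\bigoplus_xZ_x$ be optimal just after call $n+1$, and put $\bar Z=\tr_\sB Z/d$. The operator $\bar Z$ acts only on the record and the ancilla, whose joint state is unchanged by the call. It is therefore a candidate for the loss just before the call. Under $\sigma$ the output is maximally mixed and independent of the rest, so
\[
\tr(\sigma(\id-Z)^2)\ge\tr(\sigma(\id-\bar Z)^2).
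\]

To handle $\rho$, fix $x$ and put
\[
H=Z_x-\bar Z_x,\qquad G=Z_x^2-\bar Z_x^2=\bar Z_xH+HZ_x,\qquad\Lambda=r\tr_\sB H^2+\mu\id.
\]
Then $\|G\|\le1$, and $\tr_\sB G=\tr_\sB H^2$ because $\tr_\sB H=0$. Also
\[
\|H\Lambda^{-1/2}\|_2^2=\tr(\Lambda^{-1}\tr_\sB H^2)\le k/r.
\]
So $\widehat G=\Lambda^{-1/2}G\Lambda^{-1/2}$ satisfies $\|\widehat G\|\le1/\mu$ and $\|\widehat G\|_2\le2\sqrt{k/(r\mu)}\le1/4$. Lemma~\ref{lem:mono} gives $\|\sum_s\widehat G^\Gamma_{\sM\sB_s}\otimes F_s\|\le1$. Since $\Lambda$ acts only on $\sM$, this implies $\sum_sG^\Gamma_{\sM\sB_s}\otimes F_s\ge-\Lambda$.

By Lemma~\ref{lem:output}, $\tr(\rho_xG)\ge-\mu\|\varphi_x\|^2$. Summing over $x$ gives
\[
\tr(\rho Z^2)\ge\tr(\rho\bar Z^2)-2\mu/(dr),
\]
which proves the claim about one call.

\smallskip
\noindent\textbf{Final step}. The total decrease is at least $1/18$, so
\[
\frac1{18}\le\frac{2T}{dr}\Big(\frac{64k}r+4T+8\sqrt{Tk}\Big).
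\]
One of the three terms on the right is at least $1/54$, and the theorem follows.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:mono}}\label{sec:mono}

Assume $G\ne0$, and write $X_s=G^\Gamma_{\sM\sB_s}\otimes F_s$, $a=\|G\|$ and $f=\|G\|_2$. Partial transposition preserves the Frobenius norm, so $\|X_s\|\le f$.

Let $s_1,\dots,s_l$ be distinct. Then $G^\Gamma_{\sM\sB_{s_1}}\cdots G^\Gamma_{\sM\sB_{s_l}}$ is obtained from $G_{\sM\sB_{s_1}}\cdots G_{\sM\sB_{s_l}}$ by transposing all the $\sB$ registers, because each of them occurs in only one factor. Transposing $\sM$ instead gives the same norm. Transposition of a $k$-dimensional factor increases the operator norm by at most a factor $k$. Since the $F_s$ are unitary and act on other registers,
\[
\|X_{s_1}\cdots X_{s_l}\|\le ka^l.
\]

Expand $(\sum_sX_s)^j$ into words. Cut each word, from left to right, into maximal segments of distinct letters. The first letter of a new segment must occur in the preceding segment. So at most $n\prod_il_in^{l_i-1}$ words have segment lengths $l_1,\dots,l_m$. It follows that
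\[
\Big\|\sum_sX_s\Big\|^j\le n\sum_{m}\ \sum_{l_1+\dots+l_m=j}\ \prod_{i=1}^mc_{l_i},\qquad c_1=f,\quad c_l=kl\,n^{l-1}a^l\ \ (l\ge2),
\]
where we used that $\sum_sX_s$ is Hermitian. For $\lambda=2f+2na+4a\sqrt{nk}$,
\[
\sum_{l\ge1}c_l\lambda^{-l}\le\frac12+\frac{kna^2}{\lambda^2}\sum_{l\ge2}l\,2^{2-l}\le\frac12+\frac6{16}<1.
\]
By induction on $j$, the sum over compositions of $j$ is at most $\lambda^j$. Take $j$-th roots and let $j\to\infty$. \qed

\subsection{Depolarizing vs noisy mixed-unitary channel}

For $\bU=(U_1,\dots,U_r)$, let $\cF_{\bU}=\frac12\cD+\frac1{2r}\sum_{i=1}^r\cU_i$.

\begin{problem}\label{pro:mix}
For independent Haar-random $U_1,\dots,U_r$, distinguish $\cD$ from $\frac12\cD+\frac12\cF_{\bU}$.
\end{problem}

\begin{theorem}[Lower bound for Problem~\ref{pro:mix}, coherent access]\label{thm:mix}
Let $d$ be sufficiently large, $\log^2d\le r\le\sqrt d$ and $k\le\sqrt d$. A coherent algorithm with a $k$-dimensional ancilla that solves Problem~\ref{pro:mix} makes $T=\Omega(r\sqrt d/\log^3d)$ calls.
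\end{theorem}

We again use two lemmas. The first exploits the freedom in choosing a dilation, an idea from noisy quantum metrology~\cite{FI}.

\begin{lemma}\label{lem:stable}
Run the same algorithm for $L$ calls, once with $\cF_{\bU}$ from the unit vector $\phi$ and once with $\cF_{\bU'}$ from $\phi'$. The resulting states, records included, satisfy
\[
\Delta^2\le\|\phi-\phi'\|^2+L\eta^2,\qquad\text{where }\ \eta^2=\frac1r\sum_i\|U_i-U'_i\|_2^2.
\]
\end{lemma}
\begin{proof}
Let $V=r^{-1/2}\sum_iU_i\otimes\ket i$, and define $V'$ in the same way. Then $\|V-V'\|\le\eta$. Dilate the two channels by the isometries
\[
\widetilde V=\tfrac1{\sqrt2}\big(V\oplus(\ket\Phi\otimes V')\big),\qquad\widetilde V'=\tfrac1{\sqrt2}\big(V'\oplus(\ket\Phi\otimes V)\big).
\]
The direct sum is taken in the environment. In the second summand the output is one half of $\ket\Phi$ and everything else goes to the environment, so this summand implements $\cD$. We have
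\[
\widetilde V^\dag\widetilde V'=\tfrac12(V^\dag V'+V'^\dag V)=\id-\tfrac12(V-V')^\dag(V-V').
\]
Purify all operations of the algorithm. They preserve the inner product of the two global vectors, and each call changes it by at most $\eta^2/2$.
\end{proof}

The second lemma is proved in Section~\ref{sec:info}.

\begin{lemma}\label{lem:info}
Let $r\le\sqrt d$ and $k\le d$, and let $\bU$ be Haar-random. A coherent algorithm with a $k$-dimensional ancilla starts from a fixed state and makes at most $r/4$ calls to $\cF_{\bU}$. Then its record $Y$ satisfies $I(\bU:Y)=O(\log^2d)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Suppose $T\le c\,r\sqrt d/\log^3d$ for a small constant $c$. Implement each call to $\frac12\cD+\frac12\cF_{\bU}$ by tossing a fair coin. It is then either a \emph{reset}, meaning a call to $\cD$, or a call to $\cF_{\bU}$. Let $g=\lceil2\log_2d\rceil$. Since $T\le d$, with probability at least $1-1/d$ there are no $g$ consecutive calls to $\cF_{\bU}$. Fix such a sequence of coins. It suffices to show that the record then has relative entropy $O(c)$ with respect to the record under $\cD$, since Pinsker's inequality then bounds the total variation distance by $1/d+O(\sqrt c)<1/3$.

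The resets divide the execution into at most $T+1$ \emph{rounds}, each with fewer than $g$ calls to $\cF_{\bU}$. Only the record and the ancilla pass from one round to the next. We count the preparation of the initial state as part of the first round.

\smallskip
\noindent\textbf{Resampling the unitaries}. Let $X$ be the record at the start of a round, and suppose that
\begin{equation}\label{eq:invariant}
I(\bU:X)\le\sqrt d.
\end{equation}
Given $(\bU,X)$, write the ancilla state as a mixture of pure states, and draw $\phi$ from this mixture. Let $\phi'$ be the nearest point in a $d^{-3}$-net of the unit sphere of $\mathbb C^k$ with at most $(3d^3)^{2k}$ points. Then
\[
I(\bU:X\phi')\le\sqrt d+2k\log(3d^3)=O(\sqrt d\log d).
\]
Apply Eq.~\eqref{eq:T2} to the law of $\bU$ given each value of $(X,\phi')$. This produces a Haar-random $\bU'$ that is \emph{independent of $(X,\phi')$} and satisfies $\E\eta^2=O(\log d/(r\sqrt d))$.

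Continue the algorithm from the record $X$ for at most $L\ge1$ calls, either with $(\bU,\phi)$ or with $(\bU',\phi')$. The first continuation reproduces the true execution. By Lemma~\ref{lem:stable}, the two resulting states satisfy
\begin{equation}\label{eq:resample}
\E\Delta^2=O\Big(\frac{L\log d}{r\sqrt d}\Big).
\end{equation}

\noindent\textbf{Information in the record}. We prove Eq.~\eqref{eq:invariant} by induction over blocks of $\lfloor r/(4g)\rfloor$ rounds. A block has $L\le r/4$ calls to $\cF_{\bU}$. Suppose Eq.~\eqref{eq:invariant} holds at its start, and let $Y$ be the outcomes obtained during it.

Let $P$ and $P'$ be the laws of $Y$ in the two continuations. Let $Q$ be its law with fresh Haar unitaries and a maximally mixed ancilla, so that $Q$ depends only on $X$. In the completely positive order, $\frac12\cD\le\cF_{\bU}\le d^2\cD$ for every $\bU$. Hence $P\le e^\gamma Q$, where
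\[
\gamma=\log k+L\log(2d^2)=O(r\log d).
\]
We claim that
\[
D(P\|Q)\le4D(P'\|Q)+10+4\gamma\,\Delta(P,P')^2.
\]
Outcomes with $P\le4P'$ contribute at most $4\sum P'\log^+(4P'/Q)\le4D(P'\|Q)+10$. On the other outcomes, $P\le4(\sqrt P-\sqrt{P'})^2$, which gives the last term.

Given $(X,\phi')$, the unitaries $\bU'$ are Haar-random and $\E_{\bU'}P'\le kQ$. Lemma~\ref{lem:info} therefore gives $\E D(P'\|Q)\le O(\log^2d)+\log k$. Using Eq.~\eqref{eq:resample} and $r\le\sqrt d$, we get
\[
I(\bU:Y|X)\le\E D(P\|Q)=O(\log^2d).
\]
There are $O(1+T\log d/r)$ blocks. So the accumulated information is $O(\log^2d+c\sqrt d)$, which is at most $\sqrt d$ for small $c$ and large $d$. This closes the induction. Since the record only grows, Eq.~\eqref{eq:invariant} holds at the start of every round.

\smallskip
\noindent\textbf{One call}. Let $\rho$ and $\sigma$ be the averaged states in the two cases just after a call, and let $X_+$ be the current record. We use the chain rule for a replacer channel (cf.~\cite{CMW}):
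\[
D(\rho\|\sigma)=D(\rho_{X_+\sM}\|\sigma_{X_+\sM})+\kappa,\qquad\kappa=\log d-S(\sB|\sM X_+)_\rho.
\]
By data processing, the final relative entropy is at most the sum of $\kappa$ over all calls. A reset has $\kappa=0$.

For a call to $\cF_{\bU}$, resample at the start of its round. Let $\omega$ and $\omega'$ be the averaged states on $(X_+,\phi',\sM,\sB)$ in the two continuations. Joint convexity and Eq.~\eqref{eq:resample} give $\Delta(\omega,\omega')^2=O(\log^2d/(r\sqrt d))$.

To analyze $\omega'$, regard each call of the round as a random choice among $\cD,\cU'_1,\dots,\cU'_r$. Condition on these choices and on $(X,\phi')$. If the current call chooses $\cD$, or a unitary not yet used in this round, its averaged action is exactly $\cD$.

With the remaining probability, which is at most $g/r$, the current call repeats some $\cU'_i$. Fix the other unitaries and absorb them into the algorithm. Then Lemma~\ref{lem:output} applies with rank parameter $1$ and $n<g$. For $\|G\|\le1$, the operator $G_0=G-\cD_\sB(G)$ has $\tr_\sB G_0=0$ and $\|G_0^\Gamma\|\le2k$. By trace-norm duality, depolarizing $\sB$ changes the conditional state by at most $2gk/(d-g)$. Therefore
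\[
\Delta(\omega',\cD_\sB\omega')^2\le\|\omega'-\cD_\sB\omega'\|_1=O\Big(\frac{g^2k}{rd}\Big)=O\Big(\frac{\log^2d}{r\sqrt d}\Big).
\]
The triangle inequality and contractivity give the same order of bound for $\Delta(\omega,\cD_\sB\omega)^2$.

For each value $z$ of $(X_+,\phi')$, let $\omega_z$ be the normalized conditional state, and put
\[
\tau_z=(1-d^{-3})\,\cD_\sB\omega_z+d^{-3}\id/(dk).
\]
In $\tau_z$ the register $\sB$ is maximally mixed and independent of $\sM$. Since conditioning on $\phi'$ cannot increase entropy, Eq.~\eqref{eq:FO} gives
\[
\kappa\le\E_zD(\omega_z\|\tau_z)\le O(\log d)\big(\Delta(\omega,\cD_\sB\omega)^2+d^{-3}\big)=O\Big(\frac{\log^3d}{r\sqrt d}\Big).
\]
Summing over the $T$ calls gives relative entropy $O(c)$, as required.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:info}}\label{sec:info}

\textbf{Reduction to one unitary}. Independence gives $I(\bU:Y)\le\sum_iI(U_i:Y\,|\,(U_j)_{j\ne i})$. With $\theta=1/(r+1)$, we have
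\[
\cF_{\bU}=\frac1{2r}\sum_{j\ne i}\cU_j+\frac{r+1}{2r}\,\cE_{\theta,U_i}.
\]
Reveal the other unitaries and the term of this mixture that each call uses. These data are independent of $U_i$, so we can fix them and absorb the known channels into the algorithm. It remains to prove $I(U:Y)=O(\log^2d/r)$ for $1\le L\le r/4$ calls to $\cE_{\theta,U}$. Note that $2L\theta\le1/2$ and $(2L)^2\le d/4$.

\smallskip
\noindent\textbf{Two replicas}. After the final rank-one measurement, a record $y$ determines a vector on $\sB_1\sA_1\cdots\sB_L\sA_L$. Let $\widehat\psi_y$ be the corresponding normalized pure state. If $p_U$ and $p_0$ are the laws of the record under $\cE_{\theta,U}$ and $\cD$, then
\[
\frac{p_U(y)}{p_0(y)}=\tr\Big[\widehat\psi_y\big((1-\theta)\id+\theta dC_\cU^*\big)^{\otimes L}\Big].
\]
Put $\xi=\sum_yp_0(y)\,\widehat\psi_y\otimes\widehat\psi_y$. This state has $2L$ \emph{positions}, one for each time in each of two replicas. Bounding relative entropy by $\chi^2$-divergence,
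\[
I(U:Y)\le\tr\Big[\xi\;\E_U\big((1-\theta)\id+\theta dC_\cU^*\big)^{\otimes2L}\Big]-1.
\]
For $j\le2L$, Eq.~\eqref{eq:moment} with rank parameter $1$ gives
\[
d^j\,\E C_\cU^{\otimes j}\le(1-j/d)^{-j}\sum_{\pi\in\mathbb S_j}\pi\le\sum_{\pi\in\mathbb S_j}\pi+\frac{2j^2}d\,j!\,\id,
\]
where we now write $\pi$ for $\pi^{\sA\sB}$. Expand the tensor power over subsets of positions. The error terms sum to at most $\sum_j(2L\theta)^j\,2j^2/d=O(1/d)$. Thus
\begin{equation}\label{eq:perm}
I(U:Y)\le\sum_{\pi\in\mathbb S_{2L}\setminus\{e\}}\theta^{m(\pi)}\tr(\xi\pi)+O(1/d),
\end{equation}
where $m(\pi)$ is the number of positions moved by $\pi$.

Call $\theta^{m(\pi)}$ the \emph{weight} of $\pi$. For $0\le b\le3$, the permutations that move $b$ prescribed positions have total weight at most
\begin{equation}\label{eq:weight}
\sum_{j\ge0}\binom{2L}j(j+b)!\,\theta^{j+b}=O(\theta^b).
\end{equation}

We need two properties of $\xi$. Fix a time $t$, and adjoin the classical record $X$ available just before call $t+1$.
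\begin{enumerate}
\item[(a)] Given $X=x$, the registers of times at most $t$ in either replica are supported on a subspace of dimension at most $dk$. Indeed, the later operations act on $\psi_x$ only through $\sA_{t+1}\sM$.
\item[(b)] In the marginal on one replica, for $u>t$, the register $\sB_u$ is maximally mixed and independent of $(X,\sA_{\le u},\sB_{<u})$.
\end{enumerate}
To see (b), run the algorithm so that call $u$ stores its input in $\sA_u$ and returns half of a fresh maximally entangled pair, whose other half is $\sB_u$. This experiment produces $y$ with probability $p_0(y)$ and leaves the stored registers in the state $\widehat\psi_y$. Property (b) holds when $\sB_u$ is created, and later operations do not change this marginal.

Let $u$ and $s$ be the latest times moved by $\pi$ in the first and second replica, with value $0$ if none is moved. Terms of Eq.~\eqref{eq:perm} with $s=u\ge1$ contribute $O(L\theta^2)$ by Eq.~\eqref{eq:weight}. By symmetry between the replicas, it suffices to bound the terms with $s<u$.

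Let $\mathsf E_u=\frac1d\tr_{\sB_u}$, acting on the first replica. A permutation that moves position $u$ of that replica satisfies $\|\mathsf E_u\pi\|=1/d$. By (b), the terms with $s=0$ therefore contribute $O(1/d)$.

\smallskip
\noindent\textbf{One dyadic interval}. Each pair $1\le s<u\le L$ lies in the left and right halves of exactly one dyadic interval. Fix such an interval. Let $h$ be the length of its left half, and let $t$ be the last time in that half.

For $u$ in the right half, let $K_u=\sum\theta^{m(\pi)}\pi$. The sum is over permutations whose latest moved time is $u$ in the first replica and lies in the left half in the second. This set is closed under inversion, so $K_u$ is Hermitian. By Eq.~\eqref{eq:weight}, its total weight is at most $w=C\theta^2h$ for an absolute constant $C$. Hence $\|K_u\|\le w$ and $\|\mathsf E_uK_u\|\le w/d$.

Let $w_v$ be the total weight of the terms that send position $u$ to position $v$. If $v$ is one of the $h$ positions of the left half in the second replica, then $w_v=O(\theta^2)$. Otherwise $w_v=O(\theta^3h)$. A product $\pi^{-1}\pi'$ fixes position $u$ exactly when $\pi(u)=\pi'(u)$. Therefore
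\[
\|\mathsf E_uK_u^2\|\le\sum_vw_v^2+\frac{w^2}d=O\Big(h\theta^4+Lh^2\theta^6+\frac{w^2}d\Big)=O\Big(\frac{w^2}h\Big).
\]
Since $e^z\le1+z+z^2$ on $[-1,1]$, we obtain $\|\mathsf E_ue^{K_u/w}\|\le1+O(1/h)$.

Let $\mathsf R$ consist of the registers of times at most $t$ in the second replica. With all other registers taken in the first replica, define
\[
\iota_u=I(\sB_u:\mathsf R\,|\,X\sA_{\le u}\sB_{<u})_\xi.
\]
The chain rule, strong subadditivity and (a) give $\sum_{u>t}\iota_u\le2\log(dk)$.

Let $\xi_u$ be the marginal on $X\mathsf R\sA_{\le u}\sB_{\le u}$. These registers include all those on which $K_u$ acts. By (b), $\iota_u=D(\xi_u\|\cD_{\sB_u}\xi_u)$. The Gibbs variational principle and the Golden--Thompson inequality give
\[
\frac{\tr(\xi K_u)}w\le\iota_u+\log\tr\big[(\cD_{\sB_u}\xi_u)\,e^{K_u/w}\big]\le\iota_u+O(1/h).
\]
There are at most $h$ values of $u$, so the interval contributes at most $O(\theta^2h\log d)$ to Eq.~\eqref{eq:perm}.

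\smallskip
\noindent\textbf{Final step}. The half-lengths $h$ of the relevant dyadic intervals sum to $O(L\log(2L))$. Hence
\[
I(U:Y)=O(L\theta^2\log^2d+1/d)=O(\log^2d/r).
\]
This proves the lemma. \qed

\subsection{Unitarity estimation}

By~\cite[Theorem~6]{CWLY}, $\Omega(\epsilon^{-2})$ calls are needed for trace-preserving channels, even with coherent access and an unrestricted ancilla. This implies all the bounds below when $\epsilon\le d^{-1/2}$. In the proofs we therefore assume $\epsilon>d^{-1/2}$, so that $\uu(\cD)=d^{-2}<\epsilon$.

\begin{theorem}[Lower bound for unitarity estimation, coherent access]
Estimating unitarity to precision $\epsilon$ with an ancilla of dimension $k\le d$ requires
\begin{equation}\label{eq:three}
T=\Omega\Big(\epsilon^{-2}+\min\Big\{\sqrt{\frac d\epsilon},\ \Big(\frac{d^2}{k\epsilon^2}\Big)^{1/3},\ \frac d{k\epsilon^2}\Big\}\Big)
\end{equation}
calls. In particular, $T=\Omega(\epsilon^{-2}+\min\{\sqrt d,d/(k\epsilon^2)\})$. If $k\le\sqrt d$, then also $T=\Omega(\sqrt d/(\epsilon\log^3d))$.
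\end{theorem}
\begin{proof}
Take $r=\lfloor1/(4\epsilon)\rfloor$. Then $\uu(\mathcal V)\ge4\epsilon$, so an estimator solves Problem~\ref{pro:iso}. Theorem~\ref{thm:iso} gives Eq.~\eqref{eq:three}. The middle term of the minimum equals $(\sqrt d)^{2/3}(d/(k\epsilon^2))^{1/3}$, which proves the second statement.

Now let $k\le\sqrt d$ and $r=\lfloor1/(64\epsilon)\rfloor\le\sqrt d$. We may assume that $d$ is large. If $r<\log^2d$, the bound $T=\Omega(\sqrt d)$ just proved suffices. Otherwise, the random channel in Problem~\ref{pro:mix} has unitarity at least $\frac1{16}\uu(\frac1r\sum_i\cU_i)\ge1/(16r)\ge4\epsilon$. An estimator then solves that problem, and Theorem~\ref{thm:mix} applies.
\end{proof}

Since $\min\{\sqrt d/\epsilon,\,d/(k\epsilon^2)\}\le(\sqrt d/\epsilon)^{2/3}(d/(k\epsilon^2))^{1/3}$, Eq.~\eqref{eq:three} is always within a factor $O(\epsilon^{-2/3})$ of our upper bound.

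\begin{theorem}[Lower bound for unitarity estimation, incoherent access]
Estimating unitarity to precision $\epsilon$ with incoherent access requires $T=\Omega(\sqrt d/\epsilon+\epsilon^{-2})$ calls.
\end{theorem}
\begin{proof}
We have $\uu(\cE_{\theta,U})=\theta^2+(1-\theta^2)/d^2$. For $\delta=3\epsilon$, the unitarities in Problem~\ref{pro:inc} differ by $(1-d^{-2})(2\delta-\delta^2)\ge3\delta/4>2\epsilon$. So an estimator solves that problem, and Theorem~\ref{thm:inc} gives $T=\Omega(\sqrt d/\epsilon)$.
\end{proof}

\end{document}
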